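# Minimizing Travel Time with a Uniformly Faster Bus Is Hard on All Large Connected Networks Except Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Multi Bus Stop Problem with a time objective, one chooses a bus route with $k$ stops that minimizes the total travel time of agents who walk to and from the bus. Deltl et al. showed that this is hard on stars. They proposed bounded degree, and agents who are never faster than the bus, as possible ways to tractability. We determine how far restricting the network can lead when every edge takes time $\omega$ on foot and time $\beta$ by bus, for fixed integers $\omega>\beta>0$.

On paths the problem is solvable in polynomial time. We prove that any instance of a problem in NP can be encoded on *any* given connected graph that is not a path and has polynomially many vertices, for a sufficiently large polynomial. Hence, unless SAT has polynomial-size circuits for infinitely many input lengths, a class of connected graphs is tractable exactly when all but finitely many of its members are paths. Already on cycles, and on paths with one pendant vertex, the problem is W[1]-hard for $k$, and the linear exponent of brute force is optimal under the Exponential Time Hypothesis. These results hold whether or not agents may walk directly to their destinations.

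## 1 Introduction

Suppose that a planner has to place the stops of a bus line along a single road. If the bus is faster than its passengers are on foot, a simple dynamic program finds the best stops. Now add one short side street, or close the road to a ring. One might expect the dynamic program to survive with a few more states. We show that the problem becomes hard, and that the same happens on every other large network that is not a single road.

We use the model of Deltl, Komusiewicz, Rostalsky, Schröder, and Staus [8], which builds on work of Reza et al. [13] and of Proissl and Koch [12]. We fix integers $\omega>\beta>0$ and study the following special case.

> **Multi Bus Stop Problem (MBSP) with uniform speeds**
>
> **Input:** A connected graph $G$, a list $A$ of agents with start and destination vertices, and a number $k$. An edge takes time $\omega$ on foot and time $\beta$ by bus.
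>
> **Task:** Find a sequence of $k$ bus stops that minimizes the agents' total travel time.

Under the objective $f_{\text{time}}$ every agent has to visit a stop. Under $g_{\text{time}}$ an agent may also walk the whole way.

Deltl et al. classify MBSP on general graphs, trees, stars, and paths. They prove both time objectives W[1]-hard on stars, with a speed ratio that tends to $1$ as the instance grows. They also prove W[1]-hardness on paths with agent-specific weights. Among the directions they propose are extending tractability from paths to larger classes, where they point to bounded degree, and assuming that walking is never cheaper than riding. Uniform speeds are the simplest case of the second assumption. This raises the question of which networks are tractable at uniform speeds.

### 1.1 Our Results

We answer this question for both time objectives and all fixed $\omega>\beta>0$; see Table 1.

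| Networks | Complexity | Reference |
|---|---|---|
| Paths | polynomial time | [5] for $g_{\text{time}}$; Prop. 2 |
| Cycles, paths with one pendant vertex, square grids | NP-complete, W[1]-hard for $k$, no exponent $o(k)$ under ETH | Cors. 7 and 12 |
| Stars, complete binary trees, hypercubes | NP-complete | Cor. 12 |
| Complete graphs | NP-complete, but $g_{\text{time}}$ is FPT for $k$ | Cor. 12, Prop. 13 |

*Table 1: The time objectives with uniform speeds on some graph classes.*

Our main result, Theorem 11, is a reduction that does not choose its graph. It receives an arbitrary connected non-path graph of sufficient polynomial size and only places agents on it. This gives a dichotomy for all classes of connected graphs, with no closure assumption (Corollary 12). For classes in which large non-path members can be constructed efficiently, we obtain NP-completeness. For the remaining classes, the lower bound uses a nonuniform complexity assumption.

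The proof distinguishes two cases.

- **Large diameter.** A single branching vertex, or a cycle, lets us force the bus to traverse a long road twice with different stops. Agents choose between the two passes, and this choice encodes Clique with a linear number of stops (Theorem 3).
- **Small diameter.** The graph contains many small sets of nearly equidistant vertices. We use them as switches that can join closed loops into one route (Theorem 8).

Two algorithms mark the limits of these results. Paths remain tractable for agent-specific weights as long as walking an edge is never cheaper than riding it (Proposition 2). Moreover, $g_{\text{time}}$ is fixed-parameter tractable on complete graphs (Proposition 13). Thus the dichotomy does not extend to W[1]-hardness unless FPT = W[1].

### 1.2 Further Related Work

The closest positive result is due to Bullinger, Elkind, and Latifian [5, Theorem 3.2]. They minimize $g_{\text{time}}$ on a line with proportional speeds in polynomial time and also discuss nonhomogeneous costs. Proposition 2 is a variant of their dynamic program, included to cover $f_{\text{time}}$. Aziz et al. [2] show that minimizing travel cost is NP-hard in general metrics when riding is free. Their reduction is from $k$-Median, which is tractable on trees and cycles. We know of no earlier hardness result for trees or cycles with fixed $\omega>\beta>0$.

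Several of our tools have precedents. Switches that must break prescribed closed loops appear in hardness proofs for Eulerian circuits with restricted or priced turns, by Bent and Manber [4] and by Ellis-Monaghan et al. [9]. Finding nearly equidistant points belongs to metric Ramsey theory [3], although we need only nets and the Erdős–Szekeres argument [10]. Sidon numberings and rounding with a common random threshold, both used in Lemma 4, are standard. Nonuniform assumptions were used to treat arbitrary graph families by Chandrasekaran, Srebro, and Harsha [6].

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$. The integers $\omega>\beta>0$ are constants, and we put
$$\delta=\omega-\beta,\qquad \sigma=\omega+\beta .$$
Thus $\delta\ge1$ and $\sigma+\delta=2\omega$.

**Graphs and Bus Routes.** The network $G$ is simple and connected and has $n$ vertices. The distance $d(u,v)$ counts edges. A vertex set is *$\rho$-separated* if any two of its vertices have distance at least $\rho$.

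A *route* is a sequence $B=(B[1],\dots,B[k])$ of vertices, called *stops*. Repetitions are allowed, so $k$ is effectively an upper bound. For $i\le j$, the section between the $i$th and the $j$th stop has length
$$r(i,j)=r(j,i)=\sum_{l=i}^{j-1}d(B[l],B[l+1])\ \ge\ d(B[i],B[j]).$$
For vertices $u,v$ that occur exactly once in $B$, we also write $r(u,v)$.

**Objective Functions.** An *agent* is a pair $(s,t)$ of vertices. Copies of an agent are listed individually in the input. A *journey* of $(s,t)$ boards at an index $i$, leaves at an index $j$, and costs
$$\omega\, d(s,B[i])+\beta\, r(i,j)+\omega\, d(B[j],t).$$
As in [8], both $i=j$ and $i>j$ are allowed, and there are no transfers. Under $g_{\text{time}}$, the direct walk of cost $\omega\,d(s,t)$ is also a journey. The objective value is the sum of the costs of the agents' cheapest journeys.

The decision version asks for a route of value at most a threshold $T$. A route in which every pair of vertices appears consecutively is optimal. We may therefore assume $k\le n^2$, and the decision version is in NP.

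The *excess* of a journey is its cost minus $\beta\,d(s,t)$. By the triangle inequality,
$$\text{a journey that walks $x$ edges has excess at least }\delta x. \tag{1}$$
The excess of an agent is that of its cheapest journey. It is an integer between $0$ and $2\omega n$. It is $0$ exactly when $s$ and $t$ are stops joined by a section of length $d(s,t)$. We write $\operatorname{ex}_B(A)$ for the total excess of a list $A$.

By copying agents, we can give them priorities.

**Lemma 1.** *Let $A_1,\dots,A_l$ be lists of agents and $\theta_1,\dots,\theta_l$ integers, where $l\le3$. In time polynomial in $n$, $\sum|A_i|$, and $\sum|\theta_i|$, one can compute a list $A$ and a threshold $T$ with the following property. For either objective, a route $B$ has value at most $T$ if and only if $(\operatorname{ex}_B(A_1),\dots,\operatorname{ex}_B(A_l))$ is lexicographically at most $(\theta_1,\dots,\theta_l)$.*

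*Proof.* For two lists, take $A_2$ together with $M=2\omega n|A_2|+|\theta_2|+1$ copies of $A_1$. The total excess is at most $M\theta_1+\theta_2$ exactly when the lexicographic condition holds. For three lists, first merge the last two in this way. Finally, add $\beta\sum_{(s,t)\in A}d(s,t)$ to the bound on the excess. ∎

In our reductions, we call a route *good* if it satisfies this lexicographic condition.

**Parameterized Complexity.** Clique asks whether an $N$-vertex graph has $\kappa$ pairwise adjacent vertices. It is NP-complete and W[1]-hard for $\kappa$. Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $f(\kappa)N^{o(\kappa)}$ for any computable $f$ [7]. We denote the size of an MBSP instance by $|I|$. Brute force solves MBSP in time $|I|^{k+O(1)}$.

## 3 Minimizing Time on Paths

We begin with the tractable side. In this section only, we use the general weights of [8]: agent $a$ pays $w_a(e)$ to walk along an edge $e$ and $w_b(e)$ to ride along it.

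**Proposition 2.** *MBSP with objective $f_{\text{time}}$ or $g_{\text{time}}$ is solvable in polynomial time on paths if $w_a(e)\ge w_b(e)$ for all agents $a$ and edges $e$.*

*Proof.* Number the vertices $1,\dots,n$ along the path. Sorting the stops makes every ride as short as possible, so a solution is a nonempty set of at most $k$ vertices. Add sentinels $0$ and $n+1$, which agents cannot use. Consecutive stops or sentinels $u<u'$ define a *gap* $[u,u')$.

Consider an agent with endpoints $s\le t$. If it walks past a stop on its way to the bus, it can board there instead. The walking cost saved is at least the riding cost added. The same holds for leaving the bus. Hence the agent needs only the stops bounding the gaps of $s$ and of $t$.

If $s$ and $t$ lie in the same gap, that gap determines the agent's cost. Otherwise, the direct walk passes a stop and need not be considered separately. Moreover, every candidate boarding stop $u$ is at most every candidate exit stop $v$. Let $x(\cdot)$ and $y(\cdot)$ be the walking and riding distances from vertex $1$. The agent's cost is
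$$\min_u\bigl(|x(s)-x(u)|-y(u)\bigr)+\min_v\bigl(|x(t)-x(v)|+y(v)\bigr).$$
Charge the first term to the gap of $s$ and the second to the gap of $t$.

The total charge to a gap depends only on its two ends. An optimal solution is therefore a shortest path from $0$ to $n+1$ in an acyclic digraph, subject to having between $1$ and $k$ inner vertices. ∎

## 4 Hardness on Graphs of Large Diameter

The preceding proof starts by sorting the stops. On any other graph of large diameter, we can prevent this by forcing two separate passes along one road.

**Theorem 3.** *There is a polynomial-time algorithm with the following behavior. It receives an $N$-vertex graph $H$, an integer $2\le\kappa\le N$, and a connected graph $G$ that is not a path and has diameter at least $10^5\omega^4N^6$. It outputs agents on $G$, a number $k\le3\kappa+11$, and a threshold $T$. For either time objective with uniform speeds, there is a route with $k$ stops and value at most $T$ if and only if $H$ has a clique of size $\kappa$.*

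We first express Clique through two kinds of terms that agents will be able to simulate. Let $q=\kappa+1$ and $W=3\kappa N^3$. We use variables $x_1,\dots,x_q\in[0,W]$ and the constant $x_{q+1}=0$.

- A *distance term* is $|x_i-h|$, where $i\in[q]$ and $h\in\{0,\dots,W\}$.
- A *minimum term* is $\min(x_i-x_j,h)$, where $1\le i<j\le q+1$ and $h\in\{-W,\dots,W\}$.

**Lemma 4.** *In time polynomial in $N$, one can compute a list of terms with sum $F$ and a polynomially bounded integer $\theta$ such that the following holds. If $H$ has a clique of size $\kappa$, then $F(x)\le\theta$ for some integer point $x\in[0,W]^q$. Otherwise, $F(x)>\theta$ for every real point $x\in[0,W]^q$.*

*Proof.* Let $V(H)=[N]$ and $\nu(v)=v+2Nv^2\le3N^3$. The residue of $\nu(u)-\nu(v)$ modulo $2N$ determines $u-v$. The difference itself then determines $u^2-v^2$. Thus a nonzero difference determines the ordered pair $(u,v)$.

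Let $\Delta$ contain $\nu(u)-\nu(v)$ and $\nu(v)-\nu(u)$ for every edge $\{u,v\}$ of $H$. For integer points $x$, define
$$\Phi(x)=\sum_{i\le\kappa}\mathbf 1[x_i\notin\nu([N])]+\sum_{i<j\le\kappa}\mathbf 1[x_i-x_j\notin\Delta]+\Bigl(\sum_{i\le q}x_i-W\Bigr)^2 .$$
This function is nonnegative, and every zero encodes a clique in $x_1,\dots,x_\kappa$. Conversely, every clique gives a zero, because $x_q\in[0,W]$ can be chosen to make the square vanish.

Since $x_{q+1}=0$, we have
$$\Bigl(\sum_{i\le q}x_i\Bigr)^2=(q+1)\sum_{i\le q}x_i^2-\sum_{i<j\le q+1}(x_i-x_j)^2 .$$
Consequently,
$$\Phi(x)=W^2+\sum_{i\le q}\bigl((q+1)x_i^2-2Wx_i\bigr)+\sum_{i<j\le q+1}\psi_{ij}(x_i-x_j),$$
where each function $\psi_{ij}(z)+z^2$ takes only the values $0$ and $1$. The indicator for a single variable $x_i$ is included in $\psi_{i,q+1}$.

For $|h|<W$, the integer $\mu_{ijh}=2\psi_{ij}(h)-\psi_{ij}(h-1)-\psi_{ij}(h+1)$ lies between $0$ and $4$. Comparing second differences shows that
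$$\psi_{ij}(z)-\sum_{|h|<W}\mu_{ijh}\min(z,h)\qquad\text{and}\qquad z^2-\sum_{h=1}^{W-1}|z-h|$$
are affine on $\{-W,\dots,W\}$ and on $\{0,\dots,W\}$, respectively. Their coefficients are polynomially bounded integers. Up to a constant, an integer multiple of $x_i$ is a sum of copies of $|x_i-0|$ or of $|x_i-W|$. We thus obtain a list of terms and an integer $\theta$ with $F=\Phi+\theta$ on all integer points.

It remains to show that $F$ attains its minimum at an integer point. Given a real point $x$, draw $\xi$ uniformly from $[0,1)$ and set $\tilde x_i=\lfloor x_i+\xi\rfloor$ for all $i\le q+1$. Then $\tilde x_{q+1}=0$. Each $\tilde x_i-\tilde x_j$ is the floor or the ceiling of $x_i-x_j$ and has expectation $x_i-x_j$. Every term is a function of one such difference and is affine between consecutive integers. Hence $\mathbb E[F(\tilde x)]=F(x)$. ∎

Next, we find the road and the vertices that force the two passes.

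**Lemma 5.** *Let $1\le\Lambda\le\Gamma$ be integers, and let $G$ be a connected non-path graph of diameter at least $24\Gamma$. In polynomial time, one can find a path $P$ with $\Lambda$ edges and distinct vertices $z_1,\dots,z_p$, where $p\in\{3,4\}$, such that:*

*(a) $P$ is a subpath of a shortest $z_1$–$z_2$ path and of a shortest $z_{p-1}$–$z_p$ path;*

*(b) every $z_i$ has distance at least $\Gamma$ from $P$;*

*(c) $d(z_{i-1},z_{i+1})>|d(z_{i-1},z_i)-d(z_i,z_{i+1})|$ for $1<i<p$.*

*Proof.* *Case 1: some vertex $v_0$ has degree at least three.* By the bound on the diameter, there is a shortest path $(v_0,v_1,\dots,v_{12\Gamma})$. Let $u,u'$ be two neighbors of $v_0$ other than $v_1$. For each $z\in\{v_0,v_1,u,u'\}$, consider the function $i\mapsto d(z,v_i)-i$ for $i\ge1$.

These functions are nonincreasing and take values in $\{-1,0,1\}$. The functions of $v_0$ and $v_1$ are constant, and the other two change at most twice each. Hence all four are constant on one of the five intervals $[j,j+2\Gamma]$ with $j\in\{2\Gamma,4\Gamma,\dots,10\Gamma\}$. Two of the four vertices have the same value there. Call them $z_1$ and $z_3$, and put $z_2=v_{j+2\Gamma}$ and $P=(v_j,\dots,v_{j+\Lambda})$.

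Constancy gives (a), and the choice of indices gives (b). The right-hand side of (c) is zero.

*Case 2: $G$ is a cycle.* Then $n\ge48\Gamma$. Identify the vertices with the residues modulo $n$, and let $m=\lfloor n/3\rfloor$. Take $P=(0,\dots,\Lambda)$ and
$$(z_1,z_2,z_3,z_4)=(-2\Gamma,\ m,\ -m,\ 2\Gamma).$$
The distances between consecutive $z_i$ are $m+2\Gamma$, $n-2m$, and $m+2\Gamma$. The first and the last are realized by arcs containing $P$, so (a) holds. Condition (b) is immediate. In (c), the left-hand side is $m-2\Gamma\ge14\Gamma$ and the right-hand side is at most $2\Gamma$. ∎

**Construction.** Define
$$L=2\omega W,\quad \theta_2=2q\omega L,\quad R=2\theta_2,\quad S=20\omega R,\quad \Lambda=(q+2)S,\quad \Gamma=\omega\Lambda .$$
Then $24\Gamma=3840\,\omega^4q(q+2)W\le10^5\omega^4N^6$, so Lemma 5 applies. Identify the vertices of $P$ with $0,\dots,\Lambda$. By (a), we have $d(u,v)=|u-v|$ on $P$.

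The *centers* are the vertices $c_i=iS$ for $0\le i\le q+1$. For $i\in[q]$, the *$i$th window* is the subpath from $c_i$ to $c_i+L$. The position of a stop in this window will represent $x_i$. Let
$$Y=\{c_i-2\omega R,\ c_i+2\omega R\mid i\in[q+1]\}.$$
The *fixed vertices* are $z_1,\dots,z_p$, $c_0$, $c_{q+1}$, and the vertices of $Y$. Let $k$ be the number of fixed vertices plus $q$. Then $k\le3q+8=3\kappa+11$.

A *probe* at a window vertex $u$ consists of the two agents $(c_0,u)$ and $(u,c_{q+1})$. We use three lists of agents.

- $A_1$ contains $(z_i,z_{i+1})$ for $i<p$. It also contains $(z_1,v)$ and $(v,z_2)$ for $v\in\{c_0,c_{q+1}\}$, and $(z_{p-1},v)$ and $(v,z_p)$ for $v\in Y$.
- $A_2$ contains a probe at each of the two ends of every window.
- $A_3$ contains $\delta$ probes at $c_i+2\omega h$ for each distance term $|x_i-h|$ of $F$. For each minimum term $\min(x_i-x_j,h)$, it contains $2\omega$ copies of the agent
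$$a_{ijh}=(c_i-\sigma R+\delta h,\ \ c_j+\sigma R).$$

Let $x\in[0,W]^q$ be a point for which all $2\omega x_i$ are integers. Put $y_0=c_0$ and $y_i=c_i+2\omega x_i$ for $i\in[q+1]$.

The *standard route* $B(x)$ visits $z_1,\dots,z_p$ in this order. Between $z_1$ and $z_2$ it makes its *first pass*, stopping at the vertices $y_0,\dots,y_{q+1}$. Between $z_{p-1}$ and $z_p$ it makes its *second pass*, stopping at the vertices of $Y$. In each pass, the stops are ordered along the shortest path from (a). This route has $k$ stops, and $\operatorname{ex}_{B(x)}(A_1)=0$.

**Lemma 6.** *For either objective, the following holds in $B(x)$. A probe at a vertex $u$ of the $i$th window has total excess $2\omega|u-y_i|$. The agent $a_{ijh}$ has excess*
$$\delta(2\sigma R-\delta h)+2\omega\delta\min(x_i-x_j,h).$$

*Proof.* Call a journey *cheap* if its excess is at most $3\sigma\delta R$. We will see that every agent in question has a cheap journey, so only cheap journeys matter.

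Each such agent $(s,t)$ starts within $2\sigma R$ of one center and ends within $2\sigma R$ of a later center. By (1), a cheap journey walks at most $3\sigma R$ edges. It is therefore not the direct walk, and it boards and leaves within $5\sigma R<S/2$ of these two centers. The only possible stops that close to a center $c_l$ are $y_l$ and $c_l\pm2\omega R$.

A ride between different passes goes through $z_2$. By (b), such a journey has excess at least $2\Gamma-\Lambda\ge20\omega^2R>3\sigma\delta R$. Thus a cheap journey uses two stops $v<v'$ of the same pass and rides $v'-v$ edges. Its excess is
$$\varphi(v-s)+\varphi(t-v'),\qquad\text{where}\quad \varphi(z)=\omega|z|-\beta z=\begin{cases}\delta z& z\ge0,\\ \sigma|z|& z<0.\end{cases}$$

On the first pass, the two agents of a probe at $u$ have excesses $\varphi(u-y_i)$ and $\varphi(y_i-u)$. Each is at most $\sigma L$, and their sum is $2\omega|u-y_i|$. Using the second pass requires a walk of at least $2\omega R-L\ge\sigma L$ edges, which is no better.

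On the first pass, $a_{ijh}$ walks forward at both ends of its journey. Its excess is
$$\delta(2\sigma R-\delta h)+2\omega\delta(x_i-x_j).$$
On the second pass, boarding at $c_i-2\omega R$ contributes $\sigma\delta(R+h)$. Boarding at $c_i+2\omega R$ contributes $\delta(2\omega R+\sigma R-\delta h)$, which is larger by $2\omega\delta(R-h)>0$. Leaving at $c_j+2\omega R$ contributes $\sigma\delta R$, whereas leaving at $c_j-2\omega R$ contributes $\delta(\sigma+2\omega)R$. The best excess on the second pass is therefore
$$\sigma\delta(2R+h)=\delta(2\sigma R-\delta h)+2\omega\delta h .$$
This journey is cheap. Taking the better pass gives the formula. ∎

*Proof of Theorem 3.* By Lemma 6, every standard route satisfies
$$\operatorname{ex}_{B(x)}(A_2)=\theta_2,\qquad \operatorname{ex}_{B(x)}(A_3)=K+4\omega^2\delta F(x), \tag{2}$$
where $K$ is the sum of $2\omega\delta(2\sigma R-\delta h)$ over all minimum terms. Apply Lemma 1 with the bounds $\theta_1=0$, $\theta_2$, and $\theta_3=K+4\omega^2\delta\theta$. The construction takes polynomial time.

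*Claim:* $H$ has a clique of size $\kappa$ if and only if there is a good route.

$(\Rightarrow)$ Take the integer point $x$ from Lemma 4. By (2), the route $B(x)$ is good.

$(\Leftarrow)$ Let $B$ be good. Then $\operatorname{ex}_B(A_1)=0$ and $\operatorname{ex}_B(A_2)\le\theta_2$. We show in four steps that $B$ can be replaced by a standard route.

*Step 1: the set of stops.* Every fixed vertex is an endpoint of an agent in $A_1$ and hence a stop. By (1), every agent in $A_2$ walks at most $\theta_2$ edges. In particular, it uses the bus. So for each $i\in[q]$, the ball of radius $R$ around $c_i$ contains a stop.

These balls are disjoint and contain no fixed vertex. By the choice of $k$, every fixed vertex occurs exactly once, the $i$th ball contains exactly one stop $b_i$, and there are no other stops.

*Step 2: the order of the fixed vertices.* We have $r(z_i,z_{i+1})=d(z_i,z_{i+1})$ for all $i<p$. If $z_{i-1}$ and $z_{i+1}$ lay on the same side of $z_i$ in $B$, then
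$$d(z_{i-1},z_{i+1})\le r(z_{i-1},z_{i+1})=|d(z_{i-1},z_i)-d(z_i,z_{i+1})|,$$
contradicting (c). After possibly reversing $B$, the vertices $z_1,\dots,z_p$ thus appear in this order.

For $v\in\{c_0,c_{q+1}\}$, the agents in $A_1$ and condition (a) give $r(z_1,v)+r(v,z_2)=r(z_1,z_2)$. Hence $v$ lies between $z_1$ and $z_2$. Likewise, the vertices of $Y$ lie between $z_{p-1}$ and $z_p$. It follows that all section lengths between fixed vertices are the same as in a standard route.

*Step 3: the windows.* Consider the four agents of $A_2$ that belong to the $i$th window. Since $\theta_2+L\le R$, they all use $b_i$. At their other end, they must use $c_0$ or $c_{q+1}$ itself. Their total excess is
$$2\omega\bigl(d(c_i,b_i)+d(b_i,c_i+L)\bigr)+2\beta\bigl(r(c_0,b_i)+r(b_i,c_{q+1})-d(c_0,c_{q+1})\bigr)\ \ge\ 2\omega L .$$
These lower bounds sum to $\theta_2$, so all of them are attained. Hence $\operatorname{ex}_B(A_2)=\theta_2$, and therefore $\operatorname{ex}_B(A_3)\le\theta_3$. Moreover, since $\beta>0$,
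$$d(c_i,b_i)+d(b_i,c_i+L)=L,\qquad r(c_0,b_i)+r(b_i,c_{q+1})=d(c_0,c_{q+1}). \tag{3}$$
In particular, $b_i$ lies between $c_0$ and $c_{q+1}$ in $B$.

*Step 4: moving the stops onto $P$.* Put $x_i=d(c_i,b_i)/(2\omega)\in[0,W]$, so that $y_i=c_i+d(c_i,b_i)$. For a vertex $u\ge y_i$ of $P$, we have
$$d(u,b_i)\ge d(u,c_i)-d(c_i,b_i)=u-y_i .$$
For $u\le y_i$, the same argument with $c_i+L$ and (3) gives $d(u,b_i)\ge y_i-u$. Thus $d(u,b_i)\ge d(u,y_i)$ for all $u$ on $P$.

Applying this to $c_0$ and $c_{q+1}$ in the second equation of (3) yields $r(c_0,b_i)=y_i-c_0$. Replacing every $b_i$ by $y_i$ therefore turns $B$ into $B(x)$ and preserves all section lengths. It increases no walking distance of an agent in $A_3$.

Hence $\operatorname{ex}_{B(x)}(A_3)\le\theta_3$, and (2) gives $F(x)\le\theta$. By Lemma 4, $H$ has a clique of size $\kappa$. ∎

Since $k$ is linear in $\kappa$, the lower bounds for Clique carry over.

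**Corollary 7.** *Let $\mathcal C$ be a class of connected graphs. Suppose that, given $D$, a non-path member of diameter at least $D$ can be computed in time $D^{O(1)}$. Then MBSP with uniform speeds and either time objective is W[1]-hard for $k$ on $\mathcal C$. Under ETH, it cannot be solved on $\mathcal C$ in time $f(k)|I|^{o(k)}$ for any computable $f$.*

This applies to cycles, to square grids, and to the trees obtained from a path by attaching one leaf to its second vertex.

## 5 Hardness on Graphs of Small Diameter

When the diameter is small compared to the number of vertices, we prescribe all stops and encode a hard problem in their order. We reduce from Exact Cover by 3-Sets (X3C), which is NP-complete [11]. An instance consists of a universe of size $3q$ and three-element subsets $X_1,\dots,X_m$. The question is whether $q$ of these sets cover the universe. We assume that every element lies in some set.

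**Theorem 8.** *There are a constant $C_0$ and a polynomial-time algorithm with the following behavior. It receives an X3C instance with $m$ sets, an integer $D\ge1$, and a connected graph $G$ with diameter at most $D$ and at least $(2mD)^{C_0}$ vertices. It outputs agents on $G$, a number $k$, and a threshold $T$. For either time objective with uniform speeds, there is a route with $k$ stops and value at most $T$ if and only if the X3C instance has a solution.*

We first find the vertices on which to build. Fix the constants
$$\ell=2\omega+1,\qquad \tau=8\ell,\qquad \eta=\beta/\omega<1 .$$
An *$(m,\rho)$-system* consists of $m$ disjoint sets of $\tau$ vertices, called *clusters*. Their union must be $\rho$-separated, and any two vertices of the same cluster must have distance at most $(1+\eta)\rho$.

Let $J$ be the least integer with $(1+\eta)^J>20$, and put $u(m)=(m\tau)^{\tau^J}$. This is a polynomial in $m$.

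**Lemma 9.** *Let $U$ be a $\lambda$-separated set of at least $u(m)$ vertices with pairwise distances at most $20\lambda$. In polynomial time, one can find an $(m,\rho)$-system inside $U$, where $\rho=\lambda(1+\eta)^j$ for some $0\le j<J$.*

*Proof.* We use a constructive form of the Erdős–Szekeres bound: for $t\ge2$, a $K_t$-free graph with at least $x^{t-1}$ vertices has an independent set of size $x$. This is clear for $t=2$. For larger $t$, recurse into the neighborhood of a vertex of degree at least $x^{t-2}$. If there is no such vertex, the greedy algorithm finds the set.

Put $\rho_j=\lambda(1+\eta)^j$ and $u_j=(m\tau)^{\tau^{J-j}}$ for $0\le j\le J$. Suppose we have a $\rho_j$-separated subset of $U$ of size at least $u_j$, as we do for $j=0$. Then $j<J$, because $u_J\ge2$ and $\rho_J>20\lambda$.

Join two vertices of this subset if their distance is less than $\rho_{j+1}$. Greedily remove disjoint cliques of size $\tau$. If we find $m$ of them, they form an $(m,\rho_j)$-system. Otherwise, a $K_\tau$-free graph remains, with at least
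$$u_j-m\tau=u_{j+1}^{\tau}-m\tau\ge u_{j+1}^{\tau-1}$$
vertices. It has an independent set of size $u_{j+1}$. This set is $\rho_{j+1}$-separated, and we continue with $j+1$. Since $j=J$ is impossible, the process finds a system. ∎

**Lemma 10.** *There is a constant $C_0$ such that the following holds for all $m,D\ge1$. In a connected graph with diameter at most $D$ and at least $(2mD)^{C_0}$ vertices, one can find an $(m,\rho)$-system for some $\rho>0$ in polynomial time.*

*Proof.* Put $\gamma=u(1)\ge2$ and $Q=Jm\,u(m)$. Let $V_0=V(G)$, and let $V_{i+1}$ be a maximal $2^{i+1}$-separated subset of $V_i$. For $i^*=\lfloor\log_2D\rfloor+1$, we have $|V_{i^*}|=1$.

Suppose that $|V_i|\le\gamma|V_{i+1}|+Q$ for all $i<i^*$. Then $|V_i|+Q\le\gamma(|V_{i+1}|+Q)$, and so
$$n\le\gamma^{i^*}(Q+1)\le(2D)^{\log_2\gamma}(Q+1).$$
For a sufficiently large constant $C_0$, this contradicts $n\ge(2mD)^{C_0}$. We can therefore fix $i$ with $|V_i|>\gamma|V_{i+1}|+Q$. Let $\lambda=2^i$.

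By maximality, each vertex of $V_i$ can be assigned to a vertex of $V_{i+1}$ at distance less than $2\lambda$. Split each resulting class into *groups* of exactly $\gamma$ vertices, discarding fewer than $\gamma$ vertices per class. The groups contain more than $Q$ vertices in total, and their union is $\lambda$-separated. Distances within a group are less than $4\lambda$. Choose a maximal family $\mathcal F$ of groups that are pairwise at distance at least $4\lambda$.

*Case 1: $|\mathcal F|\ge Jm$.* Apply Lemma 9 to each member of $\mathcal F$ to find one cluster in it. At least $m$ of these clusters have the same value of $\rho$. Since a cluster lies in a group, $\rho<4\lambda$. These clusters thus form an $(m,\rho)$-system.

*Case 2: $|\mathcal F|<Jm$.* Every group has distance less than $4\lambda$ from some member of $\mathcal F$. For one member, the groups this close to it contain more than $Q/(Jm)=u(m)$ vertices. Any two of these vertices have distance less than $5\cdot4\lambda$, so Lemma 9 applies. ∎

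*Proof of Theorem 8.* Compute an $(m,\rho)$-system by Lemma 10, and let $k=m\tau$. Split the $j$th cluster into eight sequences of $\ell$ vertices,
$$I_{j,0},\dots,I_{j,3},\qquad O_{j,0},\dots,O_{j,3},$$
called *stubs*. The first vertex of a stub is its *port* and the last is its *tail*. Number the elements of each $X_j$ by $1,2,3$.

We define *wires* between tails as follows.

- For $j<m$, a wire joins $O_{j,0}$ to $I_{j+1,0}$.
- For each element, list its occurrences $(j_1,h_1),\dots,(j_l,h_l)$, where $(j,h)$ means that it is element $h$ of $X_j$. For $i\in[l]$, a wire joins $O_{j_i,h_i}$ to $I_{j_{i+1},h_{i+1}}$, with indices taken cyclically.

The list $A_1$ has one agent for each wire and one for each pair of consecutive vertices in a stub.

We also define *links* between ports. For $h\in\{0,1,2,3\}$, a *straight* link joins $I_{j,h}$ to $O_{j,h}$, and a *crossing* link joins $I_{j,h}$ to $O_{j,(h+1)\bmod4}$. The straight link with $h=0$ has *value* $2$. All other links have value $1$.

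The links of a cluster form a cycle of length eight. Its four straight links form a matching of value $5$, and its four crossing links form a matching of value $4$. Every other matching has at most three links and hence value at most $4$.

Let $M=5mD$. For each link $\{u,v\}$, the list $A_2$ contains $\lceil M/d(u,v)\rceil$ copies of the agent $(u,v)$ per unit of value. Apply Lemma 1 with
$$\theta_1=0,\qquad \theta_2=\delta\sum_{(u,v)\in A_2}d(u,v)-\delta M(5m-q).$$
A route *uses* a wire or link if its two ends are consecutive stops.

*Claim 1:* A route $B$ with $\operatorname{ex}_B(A_1)=0$ is a concatenation of all stubs, each in one of its two directions, and it uses all wires. It is good if and only if the links it uses have total value at least $5m-q$.

*Proof of the claim.* All $k$ cluster vertices are stops. So each occurs once, and there are no other stops. Consecutive vertices of a stub are joined by a section of length at most $(1+\eta)\rho<2\rho$, which cannot contain a third stop. Hence every stub is a contiguous block of $B$.

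Let $u,v$ be ends of different stubs that are not consecutive in $B$. Take a stop strictly between them. Its stub cannot extend beyond $u$ or $v$, since neither is an inner vertex of a stub. Thus
$$\text{the section between $u$ and $v$ contains an entire stub.} \tag{4}$$
A stub has length at least $(\ell-1)\rho=2\omega\rho$, while its ends have distance less than $2\rho$. Hence $r(u,v)>d(u,v)$. Since the wire agents have excess zero, all wires are used.

Now let $\{u,v\}$ be a link. If it is used, its agents have excess zero. Otherwise, we show that their cost is exactly $\omega\,d(u,v)$. Note that $\omega\,d(u,v)\le\omega(1+\eta)\rho=\sigma\rho$.

- A journey that does not ride costs at least $\omega\,d(u,v)$. Boarding and leaving at $u$ attains this cost under both objectives.
- A journey that both walks and rides covers at least $\rho$ in each way, since its endpoints and stops are cluster vertices. It costs at least $\sigma\rho$.
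- A journey that only rides costs at least $2\omega\beta\rho\ge\sigma\rho$ by (4).

So an agent of an unused link has excess $\delta\,d(u,v)$. Using the link saves $\delta\,d(u,v)\lceil M/d(u,v)\rceil$ per unit of value, which lies in $[\delta M,\delta(M+D))$.

Every port has a neighbor from its own stub in $B$, so the used links form a matching. Their total value $Z$ is therefore at most $5m$, and $DZ\le M$. The total saving thus lies in $[\delta MZ,\delta M(Z+1))$. It is at least $\delta M(5m-q)$ if and only if $Z\ge5m-q$. ⋄

*Claim 2:* The X3C instance has a solution if and only if there is a good route.

Consider first the graph formed by the stubs, the wires, and all straight links. It consists of one *main path*, through the stubs with $h=0$, and of one cycle for each element.

$(\Rightarrow)$ In every cluster that belongs to a set of the solution, replace the straight links by the crossing links. The main path now goes from $I_{j,0}$ to $O_{j,1}$ and follows the cycle of the first element to $I_{j,1}$. It then traverses the cycles of the second and third elements in the same way and continues at $O_{j,0}$.

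Each element is covered exactly once, so we obtain a single path through all stubs. Its vertex sequence is a route with $\operatorname{ex}(A_1)=0$ whose links have value $5m-q$. By Claim 1, it is good.

$(\Leftarrow)$ Let $B$ be good. Select $X_j$ if $B$ does not use all four straight links of the $j$th cluster. The links used in such a cluster have value at most $4$. By Claim 1, at most $q$ sets are selected.

Suppose that some element lies in no selected set. Then the ends of every edge of its cycle are consecutive in $B$. This is impossible in a sequence without repetitions. Hence the selected sets cover the universe. ∎

## 6 Minimizing Time on Arbitrary Graph Classes

Every sufficiently large connected non-path graph is covered by one of the two reductions.

**Theorem 11.** *Fix integers $\omega>\beta>0$ and a language $\Pi\in\mathrm{NP}$. There are a constant $C$ and a polynomial-time algorithm with the following behavior. It receives a string $w$ and any connected non-path graph $G$ with at least $(|w|+2)^C$ vertices. It outputs an instance of MBSP with uniform speeds on $G$ itself. For both $f_{\text{time}}$ and $g_{\text{time}}$, this is a yes-instance if and only if $w\in\Pi$.*

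*Proof.* Transform $w$ into an equivalent Clique instance with $N$ vertices and $2\le\kappa\le N$. Also transform it into an equivalent X3C instance with $m$ sets. Put $D=10^5\omega^4N^6$. Since $N$ and $m$ are polynomial in $|w|$, there is a constant $C$ with $(2mD)^{C_0}\le(|w|+2)^C$ for all $w$. If $G$ has diameter at least $D$, apply Theorem 3. Otherwise, apply Theorem 8. ∎

**Corollary 12.** *Let $\mathcal C$ be any class of connected graphs. Consider MBSP on $\mathcal C$ with uniform speeds and either time objective.*

1. *If only finitely many members of $\mathcal C$ are not paths, the problem is solvable in polynomial time.*
2. *If infinitely many members are not paths, it is not solvable in polynomial time unless SAT has polynomial-size circuits for infinitely many input lengths.*
3. *If a non-path member with at least $N$ vertices can be computed in time $N^{O(1)}$, the decision version is NP-complete.*

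*Proof.* For the first statement, use Proposition 2 on paths. On each of the finitely many other graphs, only constantly many routes have at most $n^2$ stops.

For the second, take the constant $C$ of Theorem 11 for SAT. Given a large non-path member $G$ with $n$ vertices, let $N$ be maximal with $(N+2)^C\le n$. Then $n<(N+3)^C$. Hardwire $G$ into the reduction and compose it with the assumed algorithm. This gives a circuit of size $N^{O(1)}$ for SAT on inputs of length $N$. Infinitely many lengths $N$ arise in this way.

The third statement follows directly from Theorem 11. ∎

Neither inequality in $\omega>\beta>0$ can be relaxed in Theorem 11 unless P = NP. For $\beta=\omega$, both time objectives are tractable on stars [8]. For $\beta=0$, the objective $f_{\text{time}}$ equals the energy objective $f_{\text{energy}}$ of [8], which is tractable on trees when all agents have the same weights.

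Finally, the W[1]-hardness in Corollary 7 does not extend to all large non-path graphs unless FPT = W[1].

**Proposition 13.** *For fixed $\omega>\beta>0$, MBSP with uniform speeds and objective $g_{\text{time}}$ is solvable in time $2^{O(k)}|I|^{O(1)}$ on complete graphs.*

*Proof.* We search over routes with at most $k$ stops in which consecutive stops differ, so that $r(i,j)=|i-j|$. Agents with $s=t$ have cost zero. For any other agent, every journey that walks costs at least $\omega$, which is the cost of the direct walk. Its saving over the direct walk is therefore the largest positive value of $\omega-\beta|i-j|$ with $B[i]=s$ and $B[j]=t$, or zero if there is none. Only indices with $|i-j|<\omega$ matter, so at most $\omega k$ vertex pairs yield a saving.

We use color-coding [1]. In time $2^{O(k)}n^{O(1)}$, one can compute a family of colorings of the vertex pairs with $\omega k$ colors such that every set of at most $\omega k$ pairs receives distinct colors under some coloring.

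For each coloring, we build the route by dynamic programming. A state records the number of stops, the last $\omega$ stops, and the set of colors used so far. When a stop is appended, we may credit pairs that it forms with the recorded stops, provided their colors are distinct and unused. A credited pair contributes the saving of all its agents for these two indices.

No pair is credited twice, so the computed saving never exceeds the true saving of the route. For a coloring that is injective on the saving pairs of an optimal route, the optimum is attained. ∎

## 7 Conclusion

For a uniformly faster bus and either time objective, tractability ends at paths, under the assumptions of Corollary 12. In particular, bounding the degree and requiring that walking is never cheaper than riding do not suffice, even together. One additional leaf, or one edge that closes a cycle, already makes the problem NP-hard and forces an exponent linear in $k$ under ETH.

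Several questions are not settled here. We do not treat the four path cases left open in [8], in which the bus may be slower than walking on some edges. Nor do we classify the networks for the energy objectives. For the parameter $k$, it would be interesting to know whether $f_{\text{time}}$ is W[1]-hard on every efficiently constructible family of non-paths, and which families besides complete graphs make $g_{\text{time}}$ fixed-parameter tractable. Finally, the reduction for large diameter uses the fact that an agent boards only once. Allowing transfers between different passes of the route might enlarge the set of tractable networks.
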